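\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\ds}{\,\mathrm ds}
\newcommand{\ep}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\gF}{\gamma_{\mathrm{FDI}}}
\newcommand{\gB}{\gamma_{\mathrm{blind}}}

\begin{document}
\title{\LARGE\bf The $H_\infty$ Price of Actuator Fault Recovery Without Diagnosis: A Square-Root Law for Linear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines, up to a universal constant, how much $H_\infty$ performance can be lost when actuator faults must be accommodated without a fault detection and isolation (FDI) module. The plant is a continuous-time linear team with a known state matrix, exact state measurements and unconstrained inputs. In each agent at most $k$ actuators lose effectiveness, fail completely or reverse their sign. The fault pattern belongs to a known compact set, every member of which leaves the plant stabilizable. We show that \textbf{a)} one sampled-data controller with a sufficiently short period attains the worst-case $H_\infty$ level of perfect FDI within any prescribed tolerance, apart from probing inputs whose energy is of order $k$ times the cost allowed by that level, \textbf{b)} when all control energy is counted, the supremum over plants of the ratio between the optimal gains without and with FDI lies between $\sqrt{k+1}$ and $425\sqrt k$, and \textbf{c)} when control energy is not counted, the two optimal levels coincide. The constants do not depend on the dynamics or on the numbers of states, agents, actuators and fault patterns. The fault may occur at an unknown time, at the expense of a plant-dependent transient term. For an arbitrary compact family of stabilizable input matrices with $m$ columns, the upper bounds hold with $m$ in place of $k$, and the order $\sqrt m$ is again optimal. For leader-follower networks in which FDI would permit exact output recovery, we obtain distributed recovery to any prescribed accuracy without FDI, stuck faults included.
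\end{abstract}

\section{Introduction}
A team of unmanned vehicles that loses some of its actuators usually has to change its feedback law. The standard architecture first diagnoses the fault with an FDI module and then reconfigures the controller. The interaction of these two stages is a long-standing concern in fault tolerant control \cite{ZJ}. A disturbance can imitate a fault or conceal one, and the inputs that would settle the matter consume control energy.

Gallehdari, Meskin and Khorasani \cite{GMK} developed an $H_\infty$ recovery scheme for multi-agent systems subject to loss of effectiveness (LOE), outage and stuck faults. Their scheme covers faults that lower the rank of the input matrix. It tolerates small errors in the estimated severity and bounded delays, but it needs the correct location and type of each fault. This raises a basic question. \emph{How much of the $H_\infty$ performance that is available with perfect FDI can be retained with no FDI at all?}

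Several lines of work avoid a separate diagnosis. Reliable control \cite{VMP} uses one linear law for all faults, and such a law need not exist. Adaptive fault compensation \cite{TJM,YY} relies on matching conditions or on sufficient matrix inequalities. Periodic controllers with fast probing recover nearly optimal linear-quadratic responses to initial conditions over compact sets of plants \cite{LM,Mi}. In the $H_\infty$ problem, however, the disturbance may corrupt every probe, and the resulting cost enters the gain.

The closest work is minimax adaptive control \cite{DB,Vi,R21,R25,R26}. For a finite set of discrete-time models, Rantzer \cite{R21} certifies an $\ell_2$ gain whenever certain coupled matrix inequalities are feasible. He solves a fully actuated case exactly in \cite{R25}. In \cite{R26} he gives an explicit dual controller for a known state matrix and an unknown input vector, and lists multiple inputs and the removal of the common Lyapunov function $|x|^2$ as open extensions. We borrow three ideas from this line: accumulated residuals serve as the information state, a maximization is carried out over the convex hull of the model moments, and the controller either exploits or explores according to the maximizer. Our setting differs from \cite{R26} as follows: (i) the plant is in continuous time and the designer chooses the sampling period, (ii) the number of inputs is arbitrary, (iii) no common Lyapunov function is assumed, and (iv) the gain is compared with the optimal gain for the known model. We do not solve the discrete-time problem. In discrete time, with an unknown state matrix, the cost of learning can be exponential in the dimension \cite{CH}.

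The main contributions, for linear plants with exact state measurements and unconstrained inputs, are the following.
\begin{enumerate}
\item[1)] For every compact family of stabilizable fault patterns with at most $k$ faults per agent, we construct a controller that nearly attains the worst-case $H_\infty$ level of perfect FDI, with its probing inputs weighted by a factor of order $1/k$ (Theorem~\ref{th:main}).
\item[2)] We prove that no causal controller improves this order. Hence the worst-case price of having no diagnosis is of order $\sqrt k$, and it is of order $\sqrt m$ for unstructured input matrices with $m$ columns (Theorem~\ref{th:low} and Corollary~\ref{co:price}).
\item[3)] If control energy is not penalized, as in the performance indices of \cite{GMK}, diagnosis does not improve the optimal worst-case level (Corollary~\ref{co:cheap}). This gives an FDI-free, approximate version of the distributed output recovery of \cite{GMK} (Corollary~\ref{co:net}).
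\end{enumerate}
We know of no earlier bound on this price that is independent of the plant. The main new ingredient is a family of Riccati solutions, indexed by probability distributions of small variance over the faults, that lies below its own tangent planes (Lemma~\ref{le:family}). Concavity in a belief is a classical theme in games with incomplete information \cite{AM,Ca}. Here it allows the controller to revise its model any number of times without accumulating switching losses.

Section~\ref{s:back} states the problem. Section~\ref{s:main} develops the controller and proves the upper and lower bounds. Section~\ref{s:net} treats leader-follower networks, and Section~\ref{s:con} concludes.

\section{Background and Problem Definition}\label{s:back}
\subsection{The Team and Its Actuator Faults}
Consider the system
\begin{equation}\label{plant}
\dot x=Ax+B(t)u+B_\omega\omega,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,
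\end{equation}
with regulated output $Cx$ and a locally square integrable disturbance $\omega$. The matrices $A$, $B_\omega$, $C$ and a set $\cB$ of input matrices are known. The matrix $B(t)$ equals $B^-\in\cB$ for $t<t_f$ and $B^+\in\cB$ for $t\ge t_f$. The controller measures $x$ and knows none of $B^-$, $B^+$, $t_f$ and $\omega$. Two classes of faults are considered.

\noindent\underline{\emph{Class S (at most $k$ faults per agent)}}: The state, input and disturbance are partitioned among $N\ge1$ agents. The healthy input matrix $B_0$ and the matrix $B_\omega$ are block diagonal, while $A$ and $C$ may couple the agents. Each member of $\cB$ has the form $B_0\Gamma$, where $\Gamma=\operatorname{diag}\{\Gamma_i\}$, $-1\le\Gamma_i\le1$, and $\Gamma_i\ne1$ for at most $k\ge1$ actuators of each agent. The cases $0<\Gamma_i<1$, $\Gamma_i=0$ and $\Gamma_i<0$ describe LOE, outage and reversal, respectively.

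\noindent\underline{\emph{Class G (general faults)}}: No structure is imposed on $\cB$, so that misalignment and cross-coupling are allowed. For this class we set $k=m$.

Stuck faults are added in Section~\ref{s:net}. The following assumption is in force throughout.

\begin{assumption}\label{as:1}
The set $\cB$ is nonempty and compact, and $(A,B)$ is stabilizable for every $B\in\cB$.
\end{assumption}

\subsection{Notations and Preliminaries}
We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the Frobenius norm of a matrix or of a pair of matrices, and $\|\cdot\|_\infty$ for the $H_\infty$ norm. The symbols $\prec$ and $\preceq$ refer to the order of symmetric matrices. Two standard results are used.

\begin{fact}[Bounded real lemma \cite{ZDG}]\label{f:brl}
The matrix $A$ is Hurwitz and $\|C(sI-A)^{-1}B_\omega+D\|_\infty<\gamma$ if and only if, for some $P\succ0$, the form
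$2x\T P(Ax+B_\omega\omega)+|Cx+D\omega|^2-\gamma^2|\omega|^2$
is negative definite in $(x,\omega)$.
\end{fact}

\begin{fact}[{\cite[Sec.~9.1]{LR}}]\label{f:ric}
Let $Q\succ0$, and let $Z$ and $X_0$ be symmetric with $AX_0+X_0A\T+X_0QX_0\prec Z$. Then $AX+XA\T+XQX=Z$ has a unique symmetric solution for which $-(A\T+QX)$ is Hurwitz, and this solution satisfies $X\succeq X_0$.
\end{fact}

For given $A$ and $Q\succ0$, define
\[
\cZ=\{Z=Z\T:\ AX+XA\T+XQX\prec Z\ \text{for some }X\succ0\}.
\]
This set is open and convex. It is preserved by adding positive semidefinite matrices. It is also preserved by multiplication by $t\in(0,1]$, as one sees on replacing $X$ by $tX$. For $Z\in\cZ$, let $\mathsf P(Z)$ be the inverse of the solution in Fact~\ref{f:ric}. Then $P=\mathsf P(Z)\succ0$ satisfies
\begin{equation}\label{are}
A\T P+PA+Q-PZP=0,
\end{equation}
and $A-ZP=-P^{-1}(A\T+QP^{-1})P$ is Hurwitz. By the implicit function theorem, $\mathsf P$ is continuous on $\cZ$.

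\subsection{Problem Definition}
A causal controller is a nonanticipating map from continuous state trajectories to locally square integrable inputs.

\begin{definition}
(a) The optimal worst-case level with perfect FDI is
\[
\gF=\sup_{B\in\cB}\ \inf_{K:\,A+BK\ \mathrm{Hurwitz}}
\left\|\begin{bmatrix}C\\K\end{bmatrix}(sI-A-BK)^{-1}B_\omega\right\|_\infty .
\]
(b) The optimal level without FDI, $\gB$, is the infimum of the numbers $\gamma>0$ for which a single causal controller has the following property. For every constant $B\in\cB$, every $\omega\in\mathcal L_2$ and $x(0)=0$, the closed loop is well posed, $x\in\mathcal L_2$, and
\[
\int_0^T(|Cx|^2+|u|^2)\dt\le\gamma^2\int_0^T|\omega|^2\dt\qquad\text{for all }T\ge0 .
\]
\end{definition}
A gain $K$ that achieves a strict bound for one $B$ does so in a neighborhood of $B$, so $\gF$ is finite. For a known $B$, dynamic or nonlinear feedback does not improve on static feedback \cite{BB}. The problem is to compare $\gB$ with $\gF$.

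\section{$H_\infty$ Performance Control Reconfiguration Without FDI}\label{s:main}
Fix $\gamma>\gF$ and $0<\ep\le1/4$, and put
\begin{equation}\label{theta}
\theta=\frac{\ep^4}{200\,k}.
\end{equation}

We first normalize the plant. By Fact~\ref{f:brl} and completion of squares, for each $B\in\cB$ there are $P\succ0$ and $\nu>0$ such that
\[
A\T P+PA+C\T C+\nu I-P\big(BB\T-\gamma^{-2}(B_\omega B_\omega\T+\nu I)\big)P\prec0 .
\]
This inequality persists for nearby $B$ and for smaller $\nu$. By compactness, one $\nu$ serves all of $\cB$, with $P$ depending on $B$. Let $Q=C\T C+\nu I$, take $\gamma(B_\omega B_\omega\T+\nu I)^{-1/2}x$ as the new state, and keep the old symbols for the transformed data. This change of coordinates preserves the block structure of Class S. The plant becomes
\begin{equation}\label{norm}
\dot x=Ax+B(t)u+d,\qquad |d|\le\gamma|\omega|,\qquad Q\succ C\T C,
\end{equation}
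and taking $X=P^{-1}$ shows that
\begin{equation}\label{feas}
BB\T-I\in\cZ\qquad\text{for every }B\in\cB .
\end{equation}

\subsection{Riccati Solutions for Distributions of Faults}
The first lemma bounds the change in a Riccati solution when the control authority changes by an arbitrary amount. For $Y,Y'\succ0$, write
\[
\cD(Y,Y')=Y-Y'+\ep^{-1}(Y'-Y)(Y')^{-1}(Y'-Y).
\]

\begin{lemma}\label{le:comp}
Let $Y,Y'\succ0$, and let $E$ be a matrix such that $EYE\T-I$ and $EY'E\T-I$ belong to $\cZ$. Put $Z=EYE\T-(1-\ep)I$ and $Z'=EY'E\T-(1-\ep)I$. Then, for every $x$,
\[
x\T\big(\mathsf P(Z')-\mathsf P(Z)\big)x\le\int_0^\infty p\T E\,\cD(Y,Y')E\T p\dt,
\qquad p(t)=\mathsf P(Z)e^{(A-Z\mathsf P(Z))t}x .
\]
\end{lemma}
\begin{proof}
Let $\xi(t)=e^{(A-Z\mathsf P(Z))t}x$. By \eqref{are},
\[
\dot\xi=A\xi-Zp,\qquad \dot p=-Q\xi-A\T p .
\]
Define $\xi',p'$ in the same way from $Z'$, and set $y=\xi'-\xi$ and $q=p'-p$. All these signals decay exponentially, and $y(0)=0$. Integrating the derivative of $q\T y$ over $[0,\infty)$ gives
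\begin{equation}\label{H}
H:=\int_0^\infty(y\T Qy+q\T Z'q)\dt=-\int_0^\infty q\T(Z'-Z)p\dt .
\end{equation}
The derivative of $\xi\T p'-p\T\xi'$ is $p\T(Z'-Z)p'$. Hence
\begin{equation}\label{diff}
x\T\big(\mathsf P(Z')-\mathsf P(Z)\big)x=-\int_0^\infty p\T(Z'-Z)p\dt+H .
\end{equation}
The matrix $Z''=Z'-\ep EY'E\T=(1-\ep)(EY'E\T-I)$ belongs to $\cZ$. If $X\succ0$ certifies this, then
\[
\frac{\mathrm d}{\mathrm dt}\,q\T Xq\ge-q\T Z''q+q\T XQXq-2q\T XQy\ge-q\T Z''q-y\T Qy .
\]
Thus $\int_0^\infty(y\T Qy+q\T Z''q)\dt\ge0$, which means that $H\ge\ep\int_0^\infty q\T EY'E\T q\dt$. The Cauchy--Schwarz inequality in \eqref{H} now yields
\[
H\le\ep^{-1}\int_0^\infty p\T E(Y'-Y)(Y')^{-1}(Y'-Y)E\T p\dt .
\]
Substitution in \eqref{diff} proves the lemma.
\end{proof}

Next we assign an authority to an uncertain input matrix with mean $\mu$ and total variance $v$. For $h>0$, let $\vartheta=\ep^2h^2/50$ and $c=\ep/36$. For $0\le v\le\vartheta$, define
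\begin{equation}\label{Y}
\mathsf Y(\mu,v)=\rho(v)(\mu\mu\T+h^2I),\qquad
\rho(v)=\exp\Big(c\Big(1-\frac v\vartheta\Big)\Big(3-\frac v\vartheta\Big)\Big).
\end{equation}
Note that $1\le\rho(v)\le e^{\ep/12}$.

\begin{lemma}\label{le:Y}
Let $Y=\mathsf Y(\mu,v)$, $Y'=\mathsf Y(\mu',v')$ and $\delta=\mu'-\mu$, where $\mu,\mu'$ are real matrices of the same size and $v,v'\in[0,\vartheta]$. Then
\begin{equation}\label{tan}
\cD(Y,Y')\preceq-\rho(v)(\mu\delta\T+\delta\mu\T)
+\frac{2c}{\vartheta}\Big(2-\frac v\vartheta\Big)\big(\|\delta\|^2+v'-v\big)Y .
\end{equation}
\end{lemma}
\begin{proof}
Put $G=Y/\rho(v)$, $G'=Y'/\rho(v')$, $\Theta=G^{-1/2}G'G^{-1/2}$ and $t=\rho(v')/\rho(v)$. With $\varphi(s)=s+s^{-1}-2$, we have
\begin{equation}\label{spec}
Y^{-1/2}\cD(Y,Y')Y^{-1/2}=I-t\Theta+\ep^{-1}\varphi(t\Theta).
\end{equation}
Each eigenvalue of $\Theta$ has the form $s=(b_1^2+h^2)/(b_0^2+h^2)$, where $b_0=|\mu\T y|$ and $b_1=|(\mu')\T y|$ for a unit vector $y$. Since $(b_0^2+h^2)(b_1^2+h^2)\ge h^2(b_0+b_1)^2$,
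\[
\varphi(s)=\frac{(b_1-b_0)^2(b_1+b_0)^2}{(b_0^2+h^2)(b_1^2+h^2)}\le\frac{\|\delta\|^2}{h^2}.
\]
Let $a=v/\vartheta$ and $\Delta=(v'-v)/\vartheta$. Then $-\log t=2c(2-a)\Delta-c\Delta^2$ and $|\log t|\le4c|\Delta|\le1/36$. Consequently,
\[
\varphi(t)=2\cosh(\log t)-2\le\tfrac98(\log t)^2\le18c^2\Delta^2\le\tfrac14 .
\]
We also have
\begin{align*}
1-ts&\le-\log t-\log s\le-\log t+1-s+\varphi(s),\\
\varphi(ts)&\le\varphi(ts)+\varphi(s/t)=(2+\varphi(t))\varphi(s)+2\varphi(t).
\end{align*}
Because $2\varphi(t)/\ep\le c\Delta^2$, these inequalities give
\[
1-ts+\frac{\varphi(ts)}\ep\le1-s+2c(2-a)\Delta+\frac{5\|\delta\|^2}{2\ep h^2}
\le1-s+\frac{2c}\vartheta(2-a)\big(\|\delta\|^2+v'-v\big).
\]
The last step uses $5/(2\ep h^2)\le2c/\vartheta$ and $2-a\ge1$. Apply this bound to every eigenvalue in \eqref{spec}, and observe that
\[
Y^{1/2}(I-\Theta)Y^{1/2}=\rho(v)(G-G')\preceq-\rho(v)(\mu\delta\T+\delta\mu\T).\qedhere
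\]
\end{proof}

The point of \eqref{tan} is that its right-hand side is \emph{affine} in the first two moments of the primed distribution. Accordingly, define the compact convex set
\[
\cM=\operatorname{conv}\{\lambda_B:\ B\in\cB\},\qquad\lambda_B=(B,B\T B).
\]
Every $\lambda=(\bar B,S)\in\cM$ is the expectation of $\lambda_B$ under a finitely supported distribution on $\cB$. In particular, $S-\bar B\T\bar B\succeq0$. The $i$-th diagonal entry of this matrix, denoted by $v_i(\lambda)$, is the variance of the $i$-th column of $B$. The compact set
\[
\Lambda=\{\lambda\in\cM:\ v_i(\lambda)\le\theta,\ i=1,\dots,m\}
\]
contains every $\lambda_B$, and in general it is not convex.

\begin{lemma}\label{le:family}
There are a continuous map $\lambda\mapsto P(\lambda)\succ0$ on $\Lambda$ and, for each $\lambda\in\Lambda$, an affine map $\Pi_\lambda$ from $\cM$ to the symmetric matrices, with coefficients bounded uniformly in $\lambda$, such that the following hold.
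\begin{enumerate}
\item[(i)] For $\lambda=(\bar B,S)\in\Lambda$, the matrix $P=P(\lambda)$ satisfies
\begin{equation}\label{ari}
A\T P+PA+Q-P\bar B\bar B\T P+(1+8\ep)^{-1}P^2\prec0 .
\end{equation}
\item[(ii)] For $\lambda,\lambda'\in\Lambda$, one has $P(\lambda')\preceq\Pi_\lambda(\lambda')$, with equality if $\lambda'=\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathbb E$ denote the expectation under a distribution that represents $\lambda\in\Lambda$. In Parts A and B we construct a fixed matrix $E$ and a continuous map $Y(\lambda)\succ0$ such that
\begin{equation}\label{sand}
\mathbb E[BB\T]\preceq EY(\lambda)E\T\preceq(1+2\ep)\bar B\bar B\T+\ep I .
\end{equation}
Part C then defines $P$ and $\Pi_\lambda$.

\underline{\textbf{Part A}} (Class S): Take $h^2=\ep^2/(4k)$, so that $\vartheta=\theta\le h^2$. Discard any zero columns of $B_0$. Write the others as $\beta_ie_i$ with $\beta_i>0$ and $|e_i|=1$, and let $E=[e_1,\dots,e_m]$. The $i$-th column of $\bar B$ is $\mu_ie_i$, where $\mu_i=\beta_i\mathbb E[\Gamma_i]$. Set $Y(\lambda)=\operatorname{diag}\{y_i\}$, where
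\[
y_i=\begin{cases}\beta_i^2,&\beta_i^2\le h^2/\ep\quad\text{(weak actuators)},\\
\mathsf Y(\mu_i,v_i),&\beta_i^2>h^2/\ep\quad\text{(strong actuators)}.\end{cases}
\]
In both cases $y_i\ge\mu_i^2+v_i=\beta_i^2\mathbb E[\Gamma_i^2]$. This is the first inequality in \eqref{sand}.

Let $\pi_i$ be the probability that $\Gamma_i\ne1$. Since $\mathbb E[\Gamma_i]\ge1-2\pi_i$ and $z^2\ge2z-1$, we have $\mu_i^2/\beta_i^2\ge1-4\pi_i$. For a weak actuator this gives $y_i\le\mu_i^2+4\pi_ih^2/\ep$. For a strong actuator it gives $\ep\mu_i^2\ge h^2(1-4\pi_i)$, and therefore $y_i\le e^{\ep/12}\big((1+\ep)\mu_i^2+4\pi_ih^2\big)$. Thus, in both cases,
\[
y_i\le(1+2\ep)\mu_i^2+4\pi_ih^2/\ep=(1+2\ep)\mu_i^2+\ep\pi_i/k .
\]
For each fault pattern, $\sum_{i:\Gamma_i\ne1}e_ie_i\T$ is block diagonal and positive semidefinite, and each block has trace at most $k$. Taking expectations gives $\sum_i\pi_ie_ie_i\T\preceq kI$. The second inequality in \eqref{sand} follows.

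\underline{\textbf{Part B}} (Class G): Take $h^2=\ep^2/4$, so that $\vartheta=m\theta\le h^2$. Let $E=I$, $v=\sum_iv_i(\lambda)$ and $Y(\lambda)=\mathsf Y(\bar B,v)$. Then $\mathbb E[BB\T]\preceq\bar B\bar B\T+vI\preceq Y(\lambda)$. The second inequality in \eqref{sand} follows from $\rho(v)\le e^{\ep/12}$.

\underline{\textbf{Part C}}: By \eqref{feas}, \eqref{sand} and the properties of $\cZ$, we have $EY(\lambda)E\T-I\in\cZ$. Define
\[
Z(\lambda)=EY(\lambda)E\T-(1-\ep)I,\qquad P(\lambda)=(1+2\ep)\,\mathsf P(Z(\lambda)).
\]
Equations \eqref{are} and \eqref{sand} give
\[
A\T P+PA+(1+2\ep)Q=\frac{PZ(\lambda)P}{1+2\ep}\preceq P\bar B\bar B\T P-\frac{1-2\ep}{1+2\ep}P^2 .
\]
Since $(1+2\ep)/(1-2\ep)\le1+8\ep$, this proves (i).

For (ii), apply Lemma~\ref{le:comp} to $Y(\lambda)$ and $Y(\lambda')$, and bound $\cD$ by Lemma~\ref{le:Y}. In Class S this is done for each diagonal entry, and the entries of the weak actuators vanish. For fixed $\lambda$, the resulting bound is affine in $\lambda'=(\bar B',S')$. Indeed, $\delta$ is affine, and $\|\delta\|^2+v'$ equals
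\[
S'_{ii}-2\mu_i\mu_i'+\mu_i^2\quad\text{in Class S},\qquad
\operatorname{tr}S'-2\operatorname{tr}(\bar B\T\bar B')+\|\bar B\|^2\quad\text{in Class G}.
\]
The bound vanishes at $\lambda'=\lambda$, and the signal $p$ in Lemma~\ref{le:comp} is linear in $x$ and does not depend on $\lambda'$. We thus obtain $P(\lambda')\preceq\Pi_\lambda(\lambda')$ with $\Pi_\lambda$ affine and $\Pi_\lambda(\lambda)=P(\lambda)$. The Hurwitz matrices $A-Z(\lambda)\mathsf P(Z(\lambda))$ form a compact set. Hence $p$ decays at a uniform exponential rate, and the coefficients of $\Pi_\lambda$ are uniformly bounded.
\end{proof}

\subsection{The Reconfigured Control Law}
Choose $\eta>0$ so small that
\[
\hat P(\lambda)=P(\lambda)-\eta\|\lambda\|^2I
\]
is positive definite and satisfies \eqref{ari} for all $\lambda\in\Lambda$. By compactness, both properties hold with uniform margins. The quadratic term plays the role of a regularizer in online learning \cite{SS}: it limits the effect of one sample on the estimate. For $\lambda'\in\cM$, define
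\[
\Phi(x,\lambda')=\inf_{\lambda\in\Lambda}x\T\Pi_\lambda(\lambda')x-\eta\|\lambda'\|^2|x|^2 .
\]
Let $g=1+9\ep$ and $\theta_0=\theta/(1+\ep)$, so that $g\theta_0>\theta$.

\begin{lemma}\label{le:Phi}
For each $x$, the function $\lambda\mapsto\Phi(x,\lambda)+\eta|x|^2\|\lambda\|^2$ is continuous and concave on $\cM$, and $\Phi(x,\lambda)=x\T\hat P(\lambda)x$ on $\Lambda$. There is a constant $M_0$ such that, for all $x,y$ and $\lambda'\in\cM$,
\begin{equation}\label{lip}
|\Phi(x,\lambda')|\le M_0|x|^2,\qquad|\Phi(x+y,\lambda')-\Phi(x,\lambda')|\le M_0|y|(|x|+|y|).
\end{equation}
If, in addition, $\lambda\in\cM$ and $\max_iv_i(\lambda)\le\theta_0$, then
\begin{equation}\label{grad}
\Phi(x+y,\lambda')-\Phi(x,\lambda')\le2x\T\hat P(\lambda)y+M_0|y|^2+M_0\|\lambda'-\lambda\||x||y| .
\end{equation}
\end{lemma}
\begin{proof}
The first term of $\Phi$ is an infimum of functions that are affine in $\lambda'$ and quadratic in $x$, with uniformly bounded coefficients. Together with Lemma~\ref{le:family}(ii), this gives all the claims except \eqref{grad}. Applying Lemma~\ref{le:family}(ii) in both orders shows that $\hat P$ is Lipschitz on $\Lambda$, which proves \eqref{grad} for $\lambda'\in\Lambda$. If $\lambda'\notin\Lambda$, then $v_i(\lambda')-v_i(\lambda)>\theta-\theta_0$ for some $i$. Since $v_i$ is Lipschitz on $\cM$, the distance $\|\lambda'-\lambda\|$ is bounded below by a positive constant. In this case \eqref{grad} follows from \eqref{lip} after enlarging $M_0$.
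\end{proof}

The controller has three positive parameters: a probing amplitude $\kappa$, a forgetting rate $\alpha$ and a sampling period $\tau$. Write $t_j=j\tau$, $x_j=x(t_j)$ and $\Psi=\int_0^\tau e^{As}\ds$, which is invertible for small $\tau$. The memory of the controller is an affine function $R_j$ on $\cM$, with $R_0=0$.

\noindent\underline{\textbf{Algorithm for Fault Recovery Without FDI}}: For $j=0,1,\dots$, do the following.
\begin{enumerate}
\item[1)] Select $\lambda_j=(\bar B_j,S_j)$ attaining
\[
V_j=\max_{\lambda\in\cM}\big\{\Phi(x_j,\lambda)-gR_j(\lambda)\big\}.
\]
\item[2)] \emph{Regulation.} If $\max_iv_i(\lambda_j)\le\theta_0$, set $u_j=-\bar B_j\T\hat P(\lambda_j)x_j$.
\item[3)] \emph{Probing.} Otherwise, choose $i$ with $v_i(\lambda_j)>\theta_0$. Set the $i$-th entry of $u_j$ to $\kappa|x_j|$ and the other entries to zero.
\item[4)] Apply $u(t)=u_j$ on $[t_j,t_{j+1})$, and compute $f_j=\Psi^{-1}(x_{j+1}-e^{A\tau}x_j)$.
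\item[5)] Set $R_{j+1}=(1-2\alpha\tau)R_j+\tau r_j$, where
\begin{equation}\label{res}
r_j(\bar B,S)=|f_j|^2-2f_j\T\bar Bu_j+u_j\T Su_j=|f_j-\bar Bu_j|^2+u_j\T(S-\bar B\T\bar B)u_j .
\end{equation}
\end{enumerate}

Let $\sigma(t)=1$ in the regulation periods and $\sigma(t)=\theta$ in the probing periods. The fading influence of the past is measured by
\[
J(t)=e^{-\alpha t}|x(0)|^2+\int_0^te^{-\alpha(t-s)}|\omega(s)|^2\ds .
\]

\begin{theorem}\label{th:main}
Let $\cB$ be of Class S or Class G and satisfy Assumption~\ref{as:1}. Let $\gamma>\gF$, $0<\ep\le1/4$ and $\theta=\ep^4/(200k)$. There are positive constants $\kappa,\alpha,\tau$ and $M$, depending on the plant, $\cB$, $\gamma$ and $\ep$, for which the algorithm has the following properties. For all $B^-,B^+\in\cB$, $t_f\ge0$, $x(0)$ and locally square integrable $\omega$,
\begin{equation}\label{iss}
|x(t)|^2+|u(t)|^2\le MJ(t)\qquad\text{for all }t\ge0,
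\end{equation}
and, for all $T\ge t_f$,
\begin{equation}\label{gain}
\int_{t_f}^T\big(|Cx|^2+\sigma|u|^2\big)\dt\le(1+10\ep)\gamma^2\int_{t_f}^T|\omega|^2\dt+MJ(t_f).
\end{equation}
\end{theorem}
\begin{proof}
Part A proves an inequality for $V_j$ that holds for arbitrary measured data. Part B turns it into a dissipation inequality for each input matrix in $\cB$. Part C accounts for the unknown fault time. The parameters are chosen in the order $\kappa,\alpha,\tau$. The symbol $M$ denotes constants that may change from line to line. In Parts A and B they may depend on $\kappa$, but not on $\alpha$ or on small $\tau$. We always take $2\alpha\tau\le1/2$.

\underline{\textbf{Part A}}: Omit the index $j$ from $x_j,u_j,f_j,r_j,\lambda_j,\bar B_j$, and put
\[
\lambda'=\lambda_{j+1},\qquad D=\|\lambda'-\lambda\|,\qquad e=f-\bar Bu,\qquad\ell=|x|+|f| .
\]
Since $\lambda$ maximizes a strongly concave function over a convex set,
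\[
\Phi(x,\lambda')-gR_j(\lambda')\le V_j-\eta|x|^2D^2 .
\]
For $x=0$ this is just the definition of $V_j$. Step 5 and \eqref{lip} therefore give
\begin{align}
V_{j+1}-(1-2\alpha\tau)V_j\le{}&\Phi(x_{j+1},\lambda')-\Phi(x,\lambda')-g\tau r(\lambda')\nonumber\\
&+2M_0\alpha\tau|x|^2-\tfrac12\eta|x|^2D^2 .\label{step}
\end{align}
We have $x_{j+1}-x=\Psi(Ax+f)$ and $\Psi=\tau I+O(\tau^2)$. Moreover, $|u|\le M|x|$, so that $|r(\lambda')-r(\lambda)|\le MD|x|\ell$. Define
\[
F=\begin{cases}2x\T\hat P(\lambda)(Ax+f)&\text{in a regulation period},\\
M_0|x||Ax+f|&\text{in a probing period}.\end{cases}
\]
By \eqref{grad} in the first case and \eqref{lip} in the second, the right-hand side of \eqref{step} is at most
\[
\tau\big(F-gr(\lambda)+2M_0\alpha|x|^2\big)+M\tau^2\ell^2+M\tau\ell D|x|-\tfrac12\eta D^2|x|^2 .
\]
Maximizing over the number $D|x|$ and using $\ell^2\le M(|x|^2+|e|^2)$, we obtain
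\begin{equation}\label{step2}
V_{j+1}-(1-2\alpha\tau)V_j\le\tau\big(F-gr(\lambda)+2M_0\alpha|x|^2\big)+M\tau^2(|x|^2+|e|^2).
\end{equation}

We claim that, for a suitable $\kappa$ and some $c_1>0$ independent of $\alpha$ and $\tau$,
\begin{equation}\label{ham}
F-gr(\lambda)+x\T Qx+\sigma|u|^2\le-c_1(|x|^2+|e|^2).
\end{equation}
In a regulation period, put $p=\hat P(\lambda)x$. Then $u=-\bar B\T p$, and $r(\lambda)\ge|e|^2$ by \eqref{res}. Since $2p\T e\le|p|^2/(1+8\ep)+(1+8\ep)|e|^2$, the left-hand side of \eqref{ham} is at most
\[
2p\T Ax+x\T Qx-|\bar B\T p|^2+\frac{|p|^2}{1+8\ep}-\ep|e|^2 .
\]
The claim follows from the uniform margin in \eqref{ari}. In a probing period, \eqref{res} gives $r(\lambda)\ge|e|^2+\theta_0\kappa^2|x|^2$, while $f=e+\bar Bu$ and $|u|=\kappa|x|$. The left-hand side of \eqref{ham} is therefore at most
\[
-\tfrac12|e|^2+\big(M_1(1+\kappa)-(g\theta_0-\theta)\kappa^2\big)|x|^2,
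\]
where $M_1$ does not depend on $\kappa$. Because $g\theta_0>\theta$, the claim holds for large $\kappa$.

Fix such a $\kappa$, and choose $\alpha\le c_1/(4M_0)$. For all sufficiently small $\tau$, \eqref{step2} and \eqref{ham} imply
\begin{equation}\label{bell}
V_{j+1}+\tau\big(x_j\T Qx_j+\sigma(t_j)|u_j|^2\big)\le(1-2\alpha\tau)V_j .
\end{equation}

\underline{\textbf{Part B}}: Fix any $B\in\cB$. Along the closed-loop trajectory, define
\[
d^B=\dot x-Ax-Bu,\qquad w_j=\int_{t_j}^{t_{j+1}}|d^B|^2\dt,\qquad U_j=V_j+gR_j(\lambda_B).
\]
Taking $\lambda=\lambda_B$ in Step 1 shows that $U_j\ge x_j\T\hat P(\lambda_B)x_j\ge|x_j|^2/M$. Also, $U_0\le M_0|x(0)|^2$. By variation of constants,
\[
f_j-Bu_j=\Psi^{-1}\int_{t_j}^{t_{j+1}}e^{A(t_{j+1}-s)}d^B(s)\ds,
\]
so that $\tau r_j(\lambda_B)=\tau|f_j-Bu_j|^2\le(1+M\tau)w_j$. For $t\in[t_j,t_{j+1}]$ we likewise have
\begin{equation}\label{inter}
|x(t)-x_j|\le M\tau|x_j|+M\Big(\tau\int_{t_j}^t|d^B|^2\ds\Big)^{1/2}.
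\end{equation}
Since $Q\succ C\T C$, it follows for small $\tau$ that
\[
\int_{t_j}^{t_{j+1}}|Cx|^2\dt\le\tau|Cx_j|^2+M\tau^2|x_j|^2+M\tau w_j\le\tau x_j\T Qx_j+M\tau w_j .
\]
All constants are uniform over $\cB$. Combining these estimates with \eqref{bell} and Step 5, and fixing $\tau$ small enough, we get
\begin{equation}\label{diss}
U_{j+1}+\int_{t_j}^{t_{j+1}}\big(|Cx|^2+\sigma|u|^2\big)\dt\le(1-2\alpha\tau)U_j+(1+10\ep)w_j .
\end{equation}

\underline{\textbf{Part C}}: Iterate \eqref{diss} and use \eqref{inter}. For every $B\in\cB$ and $t\in[t_j,t_{j+1})$, this gives
\begin{equation}\label{fade}
U_j+|x(t)|^2+|u(t)|^2\le M\Big(e^{-2\alpha t}|x(0)|^2+\int_0^te^{-2\alpha(t-s)}|d^B(s)|^2\ds\Big).
\end{equation}
For $B=B^-$ we have $d^B=d$ before $t_f$. Thus \eqref{fade} bounds $|u(t)|^2$ for $t<t_f$ in terms of $x(0)$ and $d$. Now take $B=B^+$. Then $d^B=d+(B^--B^+)u$ before $t_f$, and $d^B=d$ afterwards. Insert the preceding bound for $u$, interchange the integrals, and use $(1+t)e^{-2\alpha t}\le Me^{-\alpha t}$. This shows that the right-hand side of \eqref{fade} for $B=B^+$ is at most $MJ(t)$ for all $t$, which proves \eqref{iss}.

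For $j_0=\lfloor t_f/\tau\rfloor$ and $B=B^+$, the same estimate at $t=t_f$ gives
\[
U_{j_0}+\int_{t_{j_0}}^{t_f}|d^B|^2\dt\le MJ(t_f).
\]
By causality we may assume that $\omega=0$ after $T$. Sum \eqref{diss} over $j\ge j_0$, and use $U_j\ge0$ and $|d|\le\gamma|\omega|$. This proves \eqref{gain}.
\end{proof}

\begin{remark}
The term $MJ(t_f)$ vanishes if the system starts at rest and is undisturbed until the fault. A term of this kind is needed even with perfect FDI, since $x(t_f)$ need not be zero. Only $\theta$ and the factor $1+10\ep$ are claimed to be independent of the plant. The sampling period may be very short and the probing amplitude very large. The controller stores $O(nm+m^2)$ numbers, however many fault patterns there are, but no bound is claimed on the work needed for Step 1.
\end{remark}

\subsection{Optimality of the Solution and Analysis}
The dependence of $\theta$ on $k$ cannot be improved, even for a scalar plant that is subject to outages only.

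\begin{theorem}\label{th:low}
Consider the plant
\[
\dot x=x+\sum_{i=1}^{k+1}\Gamma_iu_i+\omega,\qquad C=1,\qquad x(0)=0,
\]
where the constants $\Gamma_i\in\{0,1\}$ are not all zero. Then $\gF=1$. Suppose that, for some $\chi>0$ and $M<\infty$, a causal controller guarantees
\[
\int_0^T(x^2+\chi|u|^2)\dt\le\gamma^2\int_0^T\omega^2\dt+M
\]
for all $T$, all these patterns, all $\omega\in\mathcal L_2$ and all closed-loop solutions on $[0,T]$. Then $\gamma^2\ge\chi(k+1)$.
\end{theorem}
\begin{proof}
The law $u_i=-Kx$ on one healthy actuator is stabilizing exactly when $K>1$. Its gain is $\sqrt{1+K^2}/(K-1)$, whose infimum is $1$. Since some patterns leave only one healthy actuator, $\gF=1$.

Let $\omega^\circ$ be the indicator function of $[0,1]$, and let $x^\circ$ solve $\dot x^\circ=x^\circ+\omega^\circ$ with $x^\circ(0)=0$. Let $u$ be the response of the controller to $x^\circ$. Given $T$, put $U=\int_0^T|u|^2\dt$, and choose $i$ with $\int_0^Tu_i^2\dt\le U/(k+1)$. Let only actuator $i$ be healthy, and take $\omega=\omega^\circ-u_i$ on $[0,T]$ and $\omega=0$ afterwards. Then $x^\circ$ is a closed-loop solution on $[0,T]$, so
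\[
\int_0^T(x^\circ)^2\dt\le\gamma^2\Big(1+\sqrt{U/(k+1)}\Big)^2-\chi U+M .
\]
If $\gamma^2<\chi(k+1)$, the right-hand side is bounded above uniformly in $U\ge0$. The left-hand side tends to infinity with $T$, which is a contradiction.
\end{proof}

\begin{corollary}[The price of having no diagnosis]\label{co:price}
Under Assumption~\ref{as:1}, $\gB\le425\sqrt k\,\gF$. Taking suprema over all plants and fault sets with $\gF>0$,
\[
\sqrt{k+1}\le\sup_{\text{Class S}}\frac{\gB}{\gF}\le425\sqrt k,
\qquad
\sqrt m\le\sup_{\text{Class G}}\frac{\gB}{\gF}\le425\sqrt m,
\]
where $k$ is fixed in the first supremum and $m$ in the second.
\end{corollary}
\begin{proof}
In Theorem~\ref{th:main}, take $\ep=1/4$, $t_f=0$ and $x(0)=0$. Then $\sigma\ge1/(51200k)$ and $3.5\times51200<425^2$. For $\omega\in\mathcal L_2$, \eqref{iss} gives $x\in\mathcal L_2$. Let $\gamma$ decrease to $\gF$. The lower bounds follow from Theorem~\ref{th:low} with $\chi=1$. For Class G, use its plant with $k+1=m$; the proof remains valid for $m=1$.
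\end{proof}

When control energy is not penalized, the price disappears. This is so even in comparison with a controller that measures the disturbance as well as the fault.

\begin{corollary}[No control penalty]\label{co:cheap}
Let $\cB$ be compact. Suppose that for every $B\in\cB$ there are $K$ and $L$ such that $A+BK$ is Hurwitz and
\[
\|C(sI-A-BK)^{-1}(B_\omega+BL)\|_\infty<\gamma .
\]
Then one sampled-data state feedback controller, with no knowledge of $B^-$, $B^+$, $t_f$ or $\omega$, satisfies \eqref{iss} and
\[
\int_{t_f}^T|Cx|^2\dt\le\gamma^2\int_{t_f}^T|\omega|^2\dt+MJ(t_f)\qquad\text{for all }T\ge t_f,
\]
for some $M,\alpha>0$.
\end{corollary}
\begin{proof}
Fix $B$. For some $\gamma_B<\gamma$ and small $\chi>0$, the law $u=Kx+L\omega$ makes the gain from $\omega$ to $(Cx,\chi u)$ smaller than $\gamma_B$. By Fact~\ref{f:brl}, for some $P\succ0$ the form
\[
2x\T P(Ax+Bu+B_\omega\omega)+|Cx|^2+\chi^2|u|^2-\gamma_B^2|\omega|^2
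\]
is negative definite under this law. It remains so when $u$ is replaced by its minimizing value $-\chi^{-2}B\T Px$. Hence a state feedback achieves the same bound. With the feedback gain held fixed, the bound persists for nearby $B$ and smaller $\chi$. By compactness, one $\chi$ and one $\gamma'<\gamma$ serve all of $\cB$.

Take $\chi u$ as the new input. The family $\chi^{-1}\cB$ then has $\gF\le\gamma'$. Apply Theorem~\ref{th:main} at a level $\gamma''\in(\gamma',\gamma)$, with $\ep$ so small that $(1+10\ep)(\gamma'')^2\le\gamma^2$.
\end{proof}

\section{Application to Leader-Follower Networks}\label{s:net}
We now return to the architecture of \cite{GMK}. In this section $i$ indexes the agents, and $A,B_0,B_\omega,C$ describe a single agent. Follower $i$ is governed by
\[
\dot x_i=Ax_i+B_0(\Gamma^{(i)}u_i+u_i^s)+B_\omega\omega_i .
\]
Before its own fault time $t_{f,i}$, we have $\Gamma^{(i)}=I$ and $u_i^s=0$. Afterwards, $\Gamma^{(i)}$ is a constant member of a compact set $\mathcal G\ni I$ of diagonal matrices, and $u_i^s$ is an unknown constant vector. A stuck actuator corresponds to a zero entry of $\Gamma^{(i)}$, with the stuck value in $u_i^s$.

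As in \cite{GMK}, each follower runs a virtual auxiliary system $\dot x_i^a=Ax_i^a+B_0u_i^a$, and the followers exchange only auxiliary states. The auxiliary network is therefore unaffected by follower faults. We allow any protocol for it that keeps $u_i^a$ and $x_i^a-x_0$ bounded, where $x_0$ is the state of the leader. With $u_i=u_i^a+\tilde u_i$, the error $\xi_i=x_i-x_i^a$ obeys
\begin{equation}\label{xi}
\dot\xi_i=A\xi_i+B_0\Gamma^{(i)}\tilde u_i+B_\omega\omega_i+B_0\psi_i,\qquad
\psi_i=u_i^s-(I-\Gamma^{(i)})u_i^a .
\end{equation}
The signal $\psi_i$ is bounded, and it vanishes before the fault.

\begin{assumption}\label{as:2}
For every $\Gamma\in\mathcal G$ there are $K_1,K_2$ such that $A_c=A+B_0\Gamma K_1$ is Hurwitz and
\[
C(sI-A_c)^{-1}(B_0\Gamma K_2-B_0)\equiv0,\qquad\|C(sI-A_c)^{-1}B_\omega\|_\infty<\gamma .
\]
\end{assumption}
In other words, with perfect FDI a law of the form used in \cite{GMK} recovers the healthy output exactly and attenuates the disturbance at that output to the level $\gamma$. The matrix $B_0\Gamma$ may have lower rank than $B_0$.

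\begin{corollary}[LOE, outage and stuck faults]\label{co:net}
Under Assumption~\ref{as:2}, for every $\zeta>0$ there is a sampled-data controller from $\xi_i$ to $\tilde u_i$, the same for all followers and using no FDI, such that for all $T\ge t_{f,i}$,
\[
\int_{t_{f,i}}^T|C\xi_i|^2\dt\le\gamma^2\int_{t_{f,i}}^T|\omega_i|^2\dt+\zeta^2\int_{t_{f,i}}^T|\psi_i|^2\dt+MJ_i(t_{f,i}).
\]
Here $J_i$ is formed from $\xi_i(0)$ and $\omega_i$, and the constants $M$ and $\alpha$ do not depend on the network. If $\omega_i\in\mathcal L_2$, then $x_i-x_0$ is bounded, and $\xi_i\to0$ for every follower that stays healthy.
\end{corollary}
\begin{proof}
In \eqref{xi}, regard $(\omega_i,\zeta\psi_i/\gamma)$ as the disturbance, with input matrix $[B_\omega,\ \gamma B_0/\zeta]$. By Assumption~\ref{as:2}, the hypothesis of Corollary~\ref{co:cheap} holds with $K=K_1$ and $L=[0,\ -\gamma K_2/\zeta]$. Since $\psi_i=0$ before $t_{f,i}$, that corollary gives the stated inequality. The remaining claims follow from \eqref{iss}.
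\end{proof}

Any number of followers may thus fail, each at its own time. In the absence of disturbances, the long-run root-mean-square output error of follower $i$ is at most $\zeta\sup_t|\psi_i(t)|$. Unlike the FDI-based recovery in \cite{GMK}, this recovery is approximate, and a small $\zeta$ may require large inputs and fast sampling.

\section{Conclusions}\label{s:con}
For continuous-time linear teams with a known state matrix, exact state measurements and unconstrained inputs, the worst-case $H_\infty$ price of operating without fault diagnosis is of order $\sqrt k$, where $k$ is the number of faulty actuators per agent. Up to an arbitrarily small tolerance, the whole price can be paid in probing energy. No rank condition, matching condition or common Lyapunov function is needed for this result. The constant $425$ has not been optimized, and the sharp constant remains open. Measurement noise, actuator saturation and a prescribed sampling period are not covered by the present analysis.

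\end{document}
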